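# Sketching Linear Classifiers in Any Norm: A Square-Root Law for Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing and the Weight-Median Sketch learn linear classifiers in little memory, but their guarantees rely on Euclidean regularization. We determine, up to logarithmic factors, the worst-case memory needed for an arbitrary regularizer. Take any class of linear predictors on $\mathbb R^d$, and let $n$ be the sample size that its Gaussian complexity prescribes for accuracy $\epsilon$. We give a one-pass sketch of $\tilde O(\sqrt{nd})$ bits with average regret $\epsilon$ for all convex Lipschitz losses, even against an adaptive adversary. We also construct norms for which $\tilde\Omega(\sqrt{nd})$ bits are necessary, even with unlimited independent, separable examples. As a consequence, a family of bounded linear classes can be learned in polynomially sublinear memory exactly when its Gaussian complexity on $d$ examples is polynomially sublinear.

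## 1 Introduction

A regularized linear classifier over $d$ features can often be learned from far fewer than $d$ examples. Running the learner still takes $d$ numbers, as does storing one dense example. Tai, Sharan, Bailis and Valiant (2018) proposed to avoid this cost by training the classifier inside a sketch. Their Weight-Median Sketch accumulates randomly projected gradients and decodes weights from the result. Their analysis covers $\ell_2$ regularization.

Random projection is tied to Euclidean geometry. Consider an $\ell_1$-constrained classifier on dense $\pm1$ features, which can be learned from $O(\log d)$ examples. A projection to $k$ dimensions keeps only about a $k/d$ fraction of each feature's variance, so even a label that copies one feature is lost. Geometries such as this one have been treated individually. For sample size and regret, by contrast, one theory covers all norms (Kakade et al., 2008; Srebro et al., 2011). We ask for the corresponding theory of memory: *can every learnable class of linear predictors be sketched, and how small can the sketch be?*

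We show that every such class can be sketched. The worst-case size is the geometric mean of the sample size and the dimension.

The idea is as follows. Let $\Gamma$ be the unnormalized Gaussian complexity of the class on $d$ examples, which is typically about $\sqrt d$. Cut the stream into $K$ blocks of length $b$, and keep one random linear measurement of each block's gradient sum $\theta$. This gives an unbiased estimate of $\theta$, with noise of size $\Gamma\|\theta\|_2$ in the relevant norm. The noise is too large when $\|\theta\|_2\approx b$.

However, the learner influences the gradients through its predictions. A hashed Euclidean correction with $\tilde O(b)$ counters either holds $\|\theta\|_2$ near $\sqrt b$ or lowers the regret enough to pay for the excess. The regret is then $O(\Gamma\sqrt{Kb})$ with $\tilde O(K+b)$ counters, and we take $K=b\approx\Gamma/\epsilon$.

Our contributions are:

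- **A sketch for every norm.** $\tilde O(\Gamma/\epsilon)\le\tilde O(\sqrt{nd})$ bits suffice for average regret $\epsilon$ on adaptively chosen streams (Theorem 1).
- **A matching lower bound.** At essentially every accuracy, some norm requires $\tilde\Omega(\sqrt{nd})$ bits, however long the stream (Theorem 3).
- **The trade-off with stream length.** At constant accuracy, $B\le d$ bits and $T$ examples suffice for all classes with a polylogarithmic regularizer exactly when $B\gtrsim\sqrt d$ and $BT\gtrsim d$, up to logarithmic factors (Theorems 2 and 3, Proposition 4).
- **A characterization** of the classes learnable in polynomially sublinear memory (Corollary 5).

## 2 Related Work

**Compressed Classifiers.** Random projection and feature hashing handle Euclidean classes (Arriaga and Vempala, 2006; Weinberger et al., 2009). The active-set sketch of Tai et al. predicts with an explicit weight vector plus a hashed remainder. We borrow this two-part form.

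**Other Geometries.** Steinhardt and Duchi (2015) study memory-bounded sparse regression. Acharya et al. (2019) obtain sublinear communication for $\ell_p$ and matrix classes by sparsifying mirror descent, with each machine holding its own batch of examples. Andoni, Błasiok and Filtser (2023) study sketches of a known vector for inner products in symmetric norms. We know of no earlier $o(d)$ memory bound for learning in general norms.

**Experts.** Peng and Rubinstein (2023) show that roughly $\sqrt N$ memory is necessary and sufficient to compete with $N$ experts against an adaptive adversary. Their learner must commit to an expert. Ours sees the features and may predict any number, but it competes with all convex combinations under convex losses. Neither result implies the other.

**Techniques We Reuse.** Gaussian smoothing of the leader follows Abernethy et al. (2014). Estimating a gradient from one Gaussian measurement is standard (Nesterov and Spokoiny, 2017). Predicting so that residuals nearly cancel is the idea of defensive forecasting (Vovk et al., 2005). Fresh sketches and union bounds over transcripts come from robust streaming (Ben-Eliezer et al., 2020). Lemma 1 is the exchange argument for D-optimal designs (Madan et al., 2019). Our hard norm is a random body in the style of Gluskin (1981), and Proposition 4 adapts the hide-and-seek argument of Shamir (2014). The new step in the upper bound is to let the hashed learner's gain pay for the decoder's variance.

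## 3 Background

**Conventions and Notation.** $G$ is a standard Gaussian vector in $\mathbb R^d$, and $C$ denotes an absolute constant. Features lie in a compact set $\mathcal X$ spanning $\mathbb R^d$. Weights lie in a compact, convex, symmetric set $\mathcal W\neq\{0\}$; any other compact class can be replaced by its symmetric convex hull. Write
$$|u|_{\mathcal W}=\max_{w\in\mathcal W}\langle w,u\rangle,\qquad |w|_{\mathcal X}=\max_{x\in\mathcal X}|\langle w,x\rangle|.$$

### 3.1 Complexity of a Linear Class

Define
$$\Gamma=\max_{x_1,\dots,x_d\in\mathcal X}\ \mathbb E\Big|\sum_{i=1}^d G_ix_i\Big|_{\mathcal W}.$$
Thus $\Gamma/d$ is the worst-case Gaussian complexity on $d$ examples. If the complexity on $t$ examples is at most $\rho/\sqrt t$ for all $t$, the usual sample size for accuracy $\epsilon$ is $n=\rho^2/\epsilon^2$. In that case $\Gamma/\epsilon\le\sqrt{nd}$.

An *$R$-regularizer* is a continuous function $\Phi:\mathcal W\to[0,R^2]$ that is 1-strongly convex with respect to $|\cdot|_{\mathcal X}$. Equivalently,
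$$\tfrac12\Phi(w)+\tfrac12\Phi(w')\ge\Phi\big(\tfrac{w+w'}2\big)+\tfrac18|w-w'|_{\mathcal X}^2 .$$
Given one, mirror descent has regret $O(R\sqrt T)$ using $d$ numbers. We also have $\Gamma\le R\sqrt{2d}$ (Appendix A.1).

### 3.2 Standard Facts

Facts F1–F3 can be found in, or follow directly from, Vershynin (2018).

- **F1.** If $f$ is $\delta$-Lipschitz, then $\Pr[f(G)>\mathbb Ef(G)+s]\le e^{-s^2/2\delta^2}$. A $d\times d$ standard Gaussian matrix has operator norm above $2\sqrt d+s$ with probability at most $e^{-s^2/2}$.
- **F2.** Let $P$ have $m$ rows and independent $N(0,1/m)$ entries. Say that $P$ *distorts* $u$ unless $\frac12\|u\|_2\le\|Pu\|_2\le\frac32\|u\|_2$. By the Chernoff bound for $\chi^2_m$, a fixed $u$ is distorted with probability at most $2e^{-m/5}$.
- **F3** (symmetrization and contraction). For i.i.d. $c_i$, independent uniform signs $\varepsilon_i$, a class of bounded functions $a$, and a 1-Lipschitz $\phi$,
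$$\mathbb E\sup_a\frac1N\sum_{i=1}^N\phi(a(c_i))\le\sup_a\mathbb E\phi(a(c_1))+2\,\mathbb E\sup_a\frac1N\sum_{i=1}^N\varepsilon_ia(c_i).$$
- **F4** (Ball et al., 1994). For $q\ge2$, $\|a+v\|_q^2+\|a-v\|_q^2\le2\|a\|_q^2+2(q-1)\|v\|_q^2$.
- **F5** (Elton's theorem, in the form of Mendelson and Vershynin, 2003). Suppose $x_1,\dots,x_d$ lie in the unit ball of a normed space and $\mathbb E\|\sum\varepsilon_ix_i\|\ge\delta d$. Then some set $I$ with $|I|\ge\delta^2d/C$ satisfies $\|\sum_Ia_ix_i\|\ge(\delta/C)\sum_I|a_i|$ for all real $a_i$.

## 4 Problem Statement

In round $t$, an adversary reveals $x_t\in\mathcal X$ and the learner predicts $p_t\in\mathbb R$. The adversary then reveals a convex 1-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$, such as the logistic or hinge loss of a label. The adversary sees each prediction as soon as it is made, but not the learner's state or randomness. The regret is
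$$\mathrm{Reg}_T=\sum_{t\le T}\ell_t(p_t)-\min_{w\in\mathcal W}\sum_{t\le T}\ell_t(\langle w,x_t\rangle).$$

**Definition 1.** A *$B$-bit learner* carries $B$ bits from one round to the next. Its computation within a round is unrestricted, and may depend on $\mathcal X$, $\mathcal W$, $t$ and a read-only random string. It has *accuracy $\epsilon$ after $T_0$ rounds* if $\mathbb E\,\mathrm{Reg}_T\le\epsilon T$ for every adversary and every $T\ge T_0$.

This is the usual branching-program measure of memory. The random string plays the role of hash functions. Our lower bounds allow it, and Appendix B removes it from the upper bounds.

## 5 The Decode-and-Correct Sketch

**Coordinates.** We first make a change of variables that depends only on $\mathcal X$ and preserves all products $\langle w,x\rangle$.

**Lemma 1.** *There are coordinates in which $\|x\|_2\le1$ on $\mathcal X$ and $\omega:=\mathbb E|G|_{\mathcal W}\le2\Gamma$.*

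**Parameters.** An *epoch* has $T=Kb$ rounds, divided into $K$ blocks of length $b$. Each block leaves a summary of $k\le d$ counters. Set
$$m=\lceil15b\ln(7b)\rceil,\qquad\sigma=7\sqrt{T/k},\qquad\eta=\frac{4\omega}{\sqrt{kT}},\qquad Q=20d^2T^3 .$$
Let $[\cdot]$ round each coordinate to the nearest point of $Q^{-1}\mathbb Z\cap[-Q,Q]$.

**Decoding.** Define
$$h(u)=\max_{w\in\mathcal W}\big(\langle w,u\rangle-\lambda\Phi(w)\big),\qquad H(u)=\mathbb E\,h(u+\sigma G).$$
Without a regularizer we take $\lambda=0$. With an $R$-regularizer we take $\lambda=\sqrt{bT/2}/R$. The decoder is $\nabla H(u)$, the expected maximizer at $u+\sigma G$. It lies in $\mathcal W$.

> **Algorithm 1: Decode-and-Correct Sketch (one epoch)**
>
> For each block $j=1,\dots,K$:
>
> 1. Take fresh matrices $P_j\in\mathbb R^{m\times d}$ and $A_j\in\mathbb R^{k\times d}$ from the random string, with independent $N(0,1/m)$ and $N(0,1/k)$ entries. Set $z=0\in\mathbb R^m$ and $a_j=0\in\mathbb R^k$.
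> 2. In each round $t$ of the block:
>    - **Decode:** compute $v_j=\nabla H\big(\sum_{i<j}A_i^\top a_i\big)$.
>    - **Correct:** let $r_t$ be the integer in $[-3b,3b]$ nearest to $\langle z,P_jx_t\rangle$.
>    - **Predict** $p_t=\langle v_j,x_t\rangle+\eta r_t$, and let $g_t$ be the right derivative of $\ell_t$ at $p_t$.
>    - **Update** $z\leftarrow[z-g_tP_jx_t]$ and $a_j\leftarrow[a_j-g_tA_jx_t]$.

The state is $(z,a_1,\dots,a_K)$, which occupies $O\big((m+Kk)\log(2dT)\big)$ bits. On longer streams we restart after each epoch, so the state does not grow.

## 6 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 6.1 Upper Bounds

**Theorem 1.** *For every $(\mathcal X,\mathcal W)$ and $0<\epsilon\le\Gamma$, Algorithm 1 achieves accuracy $\epsilon$ after $O(\Gamma^2/\epsilon^2)$ rounds using*
$$O\Big(\frac\Gamma\epsilon\,\log^2\frac{2d\,\Gamma}\epsilon\Big)\ \text{bits.}$$

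**Meaning of the Bound.** Up to logarithms, the fraction of the model's $d$ numbers that we store is the generalization bound at $d$ examples, divided by the target accuracy. The only quantity involved is statistical, yet the guarantee holds on adaptive streams. No sparsity, coordinate symmetry or smoothness of the loss is needed.

With a regularizer, the guarantee can take effect long before $d$ examples have arrived.

**Theorem 2.** *Suppose the class has an $R$-regularizer and $n=R^2/\epsilon^2\in[1,d]$. For every $B\in[\sqrt{nd},d]$, Algorithm 1 achieves accuracy $\epsilon$ after $O(n^2d/B)$ rounds using $O(B\log^2(2d))$ bits.*

### 6.2 Lower Bounds

A distribution on $\mathcal X\times\{\pm1\}$ is *$\gamma$-separable* if some $w\in\mathcal W$ has $y\langle w,x\rangle\ge\gamma$ almost surely. A *mistake* is a round with $\operatorname{sign}(p_t)\ne y_t$, where $\operatorname{sign}(0)=1$.

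**Theorem 3.** *Let $d\ge C$ and $C/\sqrt d\le\gamma\le1/24$. There is a norm on $\mathbb R^d$, with unit ball $\mathcal X$ and dual unit ball $\mathcal W$, such that:*

*(a) the class has an $R$-regularizer with $R^2=30\ln(2d)$;*

*(b) for every $T$ and every learner with at most $\sqrt d/(4800\gamma)$ bits, there is a $\gamma$-separable distribution on which the learner makes at least $0.4T$ expected mistakes in $T$ independent examples.*

**Tightness.** Use the loss $\max(0,\gamma-y_tp)$. The separator has zero loss and each mistake costs at least $\gamma$. Accuracy $\epsilon=\gamma/3$ therefore requires $\Omega(\sqrt d/\gamma)=\Omega(\sqrt{nd/\log d})$ bits, where $n=R^2/\epsilon^2$. On the same class, Theorem 1 reaches a mistake rate of 1% with $O(\sqrt d\,\log^{5/2}(d)/\gamma)$ bits.

In particular, at constant margin this class is learnable from $O(\log d)$ examples, but no number of examples helps a learner with $o(\sqrt d)$ bits.

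**Stream Length.** The factor $d/B$ in Theorem 2 is also necessary. The next statement is essentially Shamir's, and we verify it for unrestricted predictions.

**Proposition 4.** *For $\mathcal X=[-1,1]^d$ and $\mathcal W$ the unit $\ell_1$ ball, every $B$-bit learner has worst-case expected regret at least $\frac T2\big(1-d^{-1/2}-\sqrt{BT/d}\big)$.*

### 6.3 Which Classes Can Be Sketched

**Corollary 5.** *Let $(\mathcal X_d,\mathcal W_d)$ be a sequence of classes with $|\langle w,x\rangle|\le1$. The following are equivalent.*

1. *For some $\alpha>0$ and all large $d$, a $d^{1-\alpha}$-bit learner has accuracy $d^{-\alpha}$ after finitely many rounds.*
2. *For some $\alpha>0$ and all large $d$, $\Gamma\le d^{1-\alpha}$.*

## 7 Applications

**Sparse and Structured Models.** Let $\mathcal W$ be the symmetric convex hull of $N$ vectors whose predictions lie in $[-1,1]$. The Gaussian maximal inequality gives $\Gamma\le\sqrt{2d\ln(2N)}$, so $\tilde O(\sqrt{d\log N}/\epsilon)$ bits suffice. For $\ell_1$-constrained logistic regression or SVMs on dense bounded features, this is $\tilde O(\sqrt d/\epsilon)$. The number $N$ may be exponentially large. Mixtures of matchings or spanning trees on $V$ vertices, normalized in this way, need $\tilde O(V^{3/2}/\epsilon)$ bits in place of $\Theta(V^2)$ weights.

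**Matrix Models.** Take $D\times D$ weights of trace norm at most 1 and features of operator norm at most 1. The matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1) gives $\Gamma\le D\sqrt{2\ln(2D)}$. Hence $\tilde O(D/\epsilon)$ bits suffice on adaptive streams.

## 8 Discussion

**Computation.** In each round, $v_j$ may be replaced by an average of $M$ freshly sampled maximizers. Lemma 3 applies after conditioning on the samples, and the average regret grows by at most $\max|\langle w,x\rangle|/\sqrt M$. Given the coordinates of Lemma 1, Theorem 1 therefore needs only linear optimization over $\mathcal W$. The scratch space of that optimization is not counted in Definition 1.

**Recovering Weights.** Tai et al. ask what it costs to make a compressed classifier interpretable. Outside Euclidean geometry, the cost can be quadratic. In the class of Proposition 4, let $x_1$ have a one in position $2i-s_i$ for each bit $s_i$ of a string $s$. Let $x_2=e_{2i-1}+e_{2i}$, and use the losses $\ell_t(p)=-p$. The optimal weight vector is $e_{2i-s_i}$. Estimating its entries within $1/3$ solves the Index problem, which takes $\Omega(d)$ bits (Kremer et al., 1999). Prediction at constant accuracy takes only $\tilde O(\sqrt d)$.

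**Limitations.** The square-root law is a worst case over norms. Particular classes, including Euclidean ones, need much less. The logarithmic factors remain open, as does the best dependence on $n$ in the stream length of Theorem 2.

## 9 Conclusions

A class of linear predictors with sample size $n$ in dimension $d$ can be learned from an adaptive stream in $\tilde O(\sqrt{nd})$ bits, and this cannot be improved in general. One construction, a decoded weight vector with a hashed correction, attains the bound for every norm.

## A Proofs

### A.1 Proof of Theorems 1 and 2

We fix the coordinates, bound the cost of decoding, and bound the gain from correcting. We then show that the gain covers the cost.

*Proof of Lemma 1.* Choose $x_1,\dots,x_{2d}\in\mathcal X$, with repetition allowed, to maximize the determinant of $M=\sum x_ix_i^\top$. Adding any $x\in\mathcal X$ multiplies the determinant by $1+x^\top M^{-1}x$. The leverage scores of the resulting $2d+1$ vectors sum to $d$. Removing the vector with the smallest score therefore multiplies the determinant by at least $1-d/(2d+1)\ge\frac12$. Maximality gives $x^\top M^{-1}x\le1$.

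Map $x\mapsto M^{-1/2}x$ and $w\mapsto M^{1/2}w$. The vector $M^{1/2}G$ is distributed as a standard Gaussian combination of the $2d$ vectors $x_i$. Splitting that sum in half gives $\omega\le2\Gamma$. ∎

We use these coordinates from now on. For $w\in\mathcal W$ we have $\sqrt{2/\pi}\,\|w\|_2=\mathbb E|\langle w,G\rangle|\le\omega$. Hence
$$|u|_{\mathcal W}\le2\omega\|u\|_2. \tag{1}$$
Put $\beta=\omega/\sigma$.

**Lemma 2 (cost of decoding).** *Let $f$ be convex with $|f(u)-f(u')|\le|u-u'|_{\mathcal W}$, and let $F(u)=\mathbb Ef(u+\sigma G)$. Let $A\in\mathbb R^{k\times d}$ have independent $N(0,1/k)$ entries. Then $f\le F\le f+\sigma\omega$, and for all $u,\theta$,*
$$F(u+\theta)\le F(u)+\langle\nabla F(u),\theta\rangle+\tfrac\beta2\|\theta\|_2^2, \tag{2}$$
$$\mathbb EF(u+A^\top A\theta)\le F(u+\theta)+\tfrac{3\beta}{2k}\|\theta\|_2^2. \tag{3}$$

*Proof.* The first claim follows from Jensen's inequality and the Lipschitz condition. Next, for $s\ge0$,
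$$\mathbb EF(u+sG)=\mathbb Ef\big(u+\sqrt{\sigma^2+s^2}\,G\big)\le F(u)+\big(\sqrt{\sigma^2+s^2}-\sigma\big)\omega\le F(u)+\tfrac\beta2s^2. \tag{4}$$
The function $F$ is smooth, with bounded derivatives of every positive order. Letting $s\to0$ in (4) gives $\operatorname{tr}\nabla^2F\le\beta$. The Hessian is positive semidefinite, so its operator norm is at most $\beta$. This proves (2).

For (3), write $\theta=\|\theta\|_2\hat\theta$ with $\hat\theta$ a unit vector, and let $\xi=\|A\hat\theta\|_2^2$. Then $\xi$ has mean 1 and variance $2/k$. Given $A\hat\theta$, the vector $A^\top A\theta$ is distributed as
$$\xi\theta+\sqrt{\xi/k}\,\|\theta\|_2\,(I-\hat\theta\hat\theta^\top)G .$$
By Jensen's inequality, restoring the independent component $\hat\theta\hat\theta^\top G$ can only increase the expectation of $F$. So (4) bounds the left side of (3) by $\mathbb EF(u+\xi\theta)+\frac\beta{2k}\|\theta\|_2^2$. Now apply (2) at $u+\theta$ with increment $(\xi-1)\theta$, which contributes a further $\frac\beta k\|\theta\|_2^2$. ∎

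Fix the adversary's randomness, so that it is a deterministic function of the predictions. Let $\theta_j=-\sum_{t\in\text{block }j}g_tx_t$.

**Lemma 3 (gain from correcting).** *For each block $j$,*
$$\mathbb E\Big[\sum_{t\in\text{block }j}g_tr_t+\tfrac18\|\theta_j\|_2^2\Big]\le3b .$$

*Proof.* Condition on the earlier blocks, which fixes $v_j$. Number the rounds of this block $1,\dots,b$. Write $P=P_j$ and $s_t=-\sum_{i\le t}g_ix_i$.

Each of the $(6b+1)^b$ possible sequences $(r_t)$ determines all the vectors $x_t$ and $s_t$ without reference to $P$. Call $P$ *good* if it distorts none of these vectors, for any of the sequences. By F2, it fails to be good with probability at most
$$2b\,(6b+1)^b\cdot3e^{-m/5}\le\frac1{4b}.$$
(We use 3 in place of 2 for the sake of Appendix B.)

Suppose $P$ is good. Then $\|Ps_t\|_2\le3b/2$, so by induction no counter of $z$ overflows. After round $t$ we have $\|z-Ps_t\|_2\le b\sqrt m/Q\le1/3$, using $m\le30b^2$.

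In round $t$, the number $\langle z,Px_t\rangle$ is therefore within $1/2$ of $\langle Ps_{t-1},Px_t\rangle$. Its absolute value is at most $\frac94(b-1)+\frac12\le3b$. Thus $r_t$ is within 1 of $\langle Ps_{t-1},Px_t\rangle$. Expanding $\|Ps_t\|_2^2$ and summing over $t$ gives
$$\sum_tg_t\langle Ps_{t-1},Px_t\rangle=\tfrac12\sum_tg_t^2\|Px_t\|_2^2-\tfrac12\|Ps_b\|_2^2\le\tfrac98b-\tfrac18\|\theta_j\|_2^2 .$$

So the quantity in the lemma is at most $17b/8$ when $P$ is good. It is always at most $25b^2/8$. Its expectation is at most $17b/8+25b/32\le3b$. ∎

**Rounding the summaries.** The matrix $A_j$ affects no prediction until block $j$ has ended. It is therefore independent of the vectors $s_t$ of that block. Clipping is 1-Lipschitz, so by induction coordinate $i$ of $a_j-A_j\theta_j$ has absolute value at most
$$\frac bQ+\sum_t\big(|(A_js_t)_i|-Q\big)_+\le\frac bQ+\sum_t\frac{(A_js_t)_i^2}{4Q}.$$
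Each $(A_js_t)_i$ is conditionally Gaussian with variance at most $b^2$. Hence this error has $L_2$ norm at most $2b^3/Q$. By (1), Cauchy–Schwarz and $\mathbb E\|A_j\|_F^2=d$,
$$\mathbb E\big|A_j^\top(a_j-A_j\theta_j)\big|_{\mathcal W}\le\frac{4\omega\sqrt{dk}\,b^3}Q\le\zeta:=\frac\omega{2K\sqrt d}. \tag{5}$$

**Lemma 4 (one epoch).** *If $k=1$ and $\lambda=0$, then $\mathbb E\,\mathrm{Reg}_T\le54\,\Gamma\sqrt T$. With an $R$-regularizer and any $k\le d$,*
$$\mathbb E\,\mathrm{Reg}_T\le54\,\Gamma\sqrt{T/k}+R\sqrt{2bT}.$$

*Proof.* By convexity of the losses,
$$\mathrm{Reg}_T\le\eta\sum_tg_tr_t-\sum_j\langle v_j,\theta_j\rangle+\Big|\sum_j\theta_j\Big|_{\mathcal W}. \tag{6}$$

Define $U_j=\sum_{i\le j}A_i^\top a_i$, the error $Z_j=U_j-\sum_{i\le j}\theta_i$, and $H_0(u)=\mathbb E|u+\sigma G|_{\mathcal W}$. Lemma 2 applies to both $H$ and $H_0$. It gives $H(0),H_0(0)\le\sigma\omega$ and
$$\Big|\sum_j\theta_j\Big|_{\mathcal W}\le|U_K|_{\mathcal W}+|Z_K|_{\mathcal W}\le H(U_K)+\lambda R^2+H_0(Z_K), \tag{7}$$
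where the term $\lambda R^2$ is absent if $\lambda=0$.

Let $D_j=H(U_{j-1}+\theta_j)-H(U_{j-1})-\langle v_j,\theta_j\rangle$. The matrix $A_j$ is independent of $(U_{j-1},Z_{j-1},\theta_j)$. Apply (3) to $H$ at $u=U_{j-1}$, and to $H_0$ at $u=Z_{j-1}-\theta_j$. Together with (5), this gives
$$\mathbb EH(U_j)\le\mathbb E\big[H(U_{j-1})+\langle v_j,\theta_j\rangle+D_j+\tfrac{3\beta}{2k}\|\theta_j\|_2^2\big]+\zeta,$$
$$\mathbb EH_0(Z_j)\le\mathbb E\big[H_0(Z_{j-1})+\tfrac{3\beta}{2k}\|\theta_j\|_2^2\big]+\zeta .$$

Sum over $j$, and combine with (6), (7) and Lemma 3:
$$\mathbb E\,\mathrm{Reg}_T\le3\eta T+2\sigma\omega+2K\zeta+\lambda R^2+\sum_j\mathbb E\Big[D_j+\Big(\frac{3\beta}k-\frac\eta8\Big)\|\theta_j\|_2^2\Big].$$
The first three terms total at most $(12+14+1)\,\omega\sqrt{T/k}\le54\,\Gamma\sqrt{T/k}$. Our parameters satisfy $\eta/8=7\beta/(2k)$, so each bracket equals $D_j-\frac\beta{2k}\|\theta_j\|_2^2$. For $k=1$ this is nonpositive by (2), which proves the first claim.

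For the second claim, let $w(u)$ be the maximizer defining $h(u)$. Strong convexity gives, for all $w\in\mathcal W$,
$$\langle w,u\rangle-\lambda\Phi(w)\le h(u)-\tfrac\lambda2|w-w(u)|_{\mathcal X}^2 .$$
If $\theta\in\tau\cdot\operatorname{conv}(\pm\mathcal X)$, then $\langle w-w(u),\theta\rangle\le\tau|w-w(u)|_{\mathcal X}$. Maximizing over $w$ yields
$$h(u+\theta)\le h(u)+\langle w(u),\theta\rangle+\frac{\tau^2}{2\lambda}. \tag{8}$$
Averaging (8) over $u=U_{j-1}+\sigma G$, with $\tau=b$, gives $D_j\le b^2/(2\lambda)$. Finally, $\lambda R^2+Kb^2/(2\lambda)=R\sqrt{2bT}$. ∎

Inequality (8) holds for every $\lambda>0$. Applying it to the increments $G_ix_i$ in turn gives $\Gamma\le\lambda R^2+d/(2\lambda)$. Optimizing $\lambda$ gives $\Gamma\le R\sqrt{2d}$.

**Choosing the parameters.** The regret over several epochs is at most the sum of their regrets. An unfinished epoch can be padded with zero losses. So expected regret $\epsilon Kb/2$ per epoch gives accuracy $\epsilon$ after $Kb$ rounds.

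For Theorem 1, take $k=1$, $\lambda=0$ and $K=b=\lceil108\,\Gamma/\epsilon\rceil$. The regret per epoch is at most $54\,\Gamma b\le\epsilon b^2/2$, and there are $O(b\log b)$ counters.

For Theorem 2, take $K=\lceil32n\rceil$, $k=\lceil B/n\rceil$ and $b=\lceil3000\,nd/B\rceil$. The average regret in an epoch is at most
$$77R\sqrt{\frac d{kKb}}+R\sqrt{\frac2K}\le\frac\epsilon4+\frac\epsilon4 .$$
Since $B\ge\sqrt{nd}\ge n$, both $b$ and $Kk$ are $O(B)$. The epoch length is $Kb=O(n^2d/B)$. ∎

### A.2 Proof of Theorem 3

Let $L=\sqrt d/(12\gamma)$, so that $2\sqrt d\le L\le d/(12C)$. Let $N=\lceil e^L\rceil$, draw independent standard Gaussian vectors $c_1,\dots,c_N$, and put $u_i=c_i/(3\sqrt L)$. The norm is
$$\|x\|=\max\Big(\|x\|_2,\ \max_i|\langle u_i,x\rangle|\Big).$$
Each $u_i$ lies in the dual ball $\mathcal W$. Let $\nu_i$ be the law of $(x,y)$, where $y$ is a uniform sign and
$$x=\frac{yc_i/\sqrt L+G}{2\sqrt d}.$$
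We establish three properties of the vectors $c_i$.

**Property 1: few large correlations.** *For every $x$, fewer than $d$ indices satisfy $|\langle u_i,x\rangle|>\|x\|_2$.*

Apply F1 with $s=2\sqrt{Ld}$. Except with probability $N^de^{-2Ld}\le1/10$, every matrix formed from $d$ distinct $c_i$ has operator norm at most $3\sqrt{Ld}$. Any $d$ indices violating the property would give a matrix of larger norm.

**Property 2: the data are nearly separable.** *Let $E_i$ be the event that $\|x\|\le1$ and $y\langle u_i,x\rangle\ge\gamma$, and let $\pi_i=1-\nu_i(E_i)$. Then $\frac1N\sum\pi_i\le1/40$.*

Take probabilities over both the vectors $c_j$ and the example. There are three ways to fail.

- The variable $\|c_i\|_2^2/\sqrt L+y\langle c_i,G\rangle$ has mean $d/\sqrt L$ and variance at most $2d$. By Chebyshev's inequality, $y\langle u_i,x\rangle\notin[\gamma,3\gamma]$ has probability at most $8L/d$.
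- Also by Chebyshev's inequality, $\Pr[\|x\|_2>1]\le2/d$.
- For $j\ne i$, the vector $c_j$ is independent of $x$. Given $\|x\|_2\le1$, some such $j$ has $|\langle u_j,x\rangle|>1$ with probability at most $2Ne^{-9L/2}$.

For large $C$ these sum to at most $1/160$. By Markov's inequality, the property holds with probability at least $3/4$.

**Property 3: no classifier works for many $i$.** For measurable $f:\mathbb R^d\to[-1,1]$, let $a_f(c)=\mathbb E[yf(yc/\sqrt L+G)]$. After rescaling the argument of $f$, the number $a_f(c_i)$ is the correlation of $f$ with the label under $\nu_i$. The property is
$$\sup_f\frac1N\sum_i\big(a_f(c_i)-\tfrac1{10}\big)_+\le12e^{-L/200}. \tag{9}$$

The function $a_f$ is odd and bounded by 1. It is $L^{-1/2}$-Lipschitz, because the total variation distance between $N(u,I)$ and $N(u',I)$ is at most $\|u-u'\|_2/2$. By F1,
$$\mathbb E\big(a_f(c_1)-\tfrac1{10}\big)_+\le e^{-L/200}.$$

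To make this uniform in $f$, write $a_f(c)=\mathbb E[f(G)\kappa_c(G)]$, where
$$\kappa_c(g)=e^{-\|c\|_2^2/2L}\sinh\big(\langle c,g\rangle/\sqrt L\big),\qquad\mathbb E\,\kappa_c(G)^2=\sinh\big(\|c\|_2^2/L\big).$$
We have $\mathbb Ee^{\|c_1\|_2^2/L}=(1-2/L)^{-d/2}\le e^{2d/L}$. By Cauchy–Schwarz,
$$\mathbb E\sup_f\frac1N\sum_i\varepsilon_ia_f(c_i)\le\Big(\mathbb E\Big[\frac1N\sum_i\varepsilon_i\kappa_{c_i}(G)\Big]^2\Big)^{1/2}\le e^{d/L-L/2}\le e^{-L/4}.$$
The last step uses $L\ge2\sqrt d$. By F3, the left side of (9) has expectation at most $3e^{-L/200}$. So (9) holds with probability at least $3/4$.

Fix vectors $c_i$ with all three properties.

**Proof of (a).** Let $q=\ln(2d)$. Define the vector $J(x)$ and the potential $\Psi$ by
$$J(x)_{i,s}=\big(s\langle u_i,x\rangle-\|x\|_2\big)_+\quad(i\le N,\ s=\pm1),\qquad\Psi(x)=\|x\|_2^2+\|J(x)\|_q^2 .$$
Since $\|x\|\le\|x\|_2+\|J(x)\|_q$, we have $\Psi(x)\ge\frac12\|x\|^2$. Also $\Psi(0)=0$. Hence the conjugate $\Psi^*(w)=\sup_x(\langle w,x\rangle-\Psi(x))$ is finite and convex, and it takes values in $[0,\frac12]$ on $\mathcal W$.

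Fix $x,\Delta\in\mathbb R^d$, and a Euclidean unit vector $\hat x$ with $\langle\hat x,x\rangle=\|x\|_2$. Let $I$ be the union of the supports of $J(x+\Delta)$ and $J(x-\Delta)$. By Property 1, $|I|\le2d$. Put $v_{i,s}=\langle su_i-\hat x,\Delta\rangle$ on $I$, and $v_{i,s}=0$ elsewhere. Then
$$\|v\|_q\le2\,(2d)^{1/q}\|\Delta\|=2e\|\Delta\|.$$
Because $\|x\pm\Delta\|_2\ge\|x\|_2\pm\langle\hat x,\Delta\rangle$, we have $0\le J(x\pm\Delta)\le|J(x)\pm v|$ in each coordinate. By F4,
$$\Psi(x+\Delta)+\Psi(x-\Delta)\le2\Psi(x)+60q\|\Delta\|^2 .$$

Test $\Psi^*(w)$ at $x+\Delta$ and $\Psi^*(w')$ at $x-\Delta$. This gives
$$\Psi^*(w)+\Psi^*(w')\ge\langle w+w',x\rangle-2\Psi(x)+\langle w-w',\Delta\rangle-60q\|\Delta\|^2 .$$
The supremum of the right side over $x$ and $\Delta$ is $2\Psi^*(\frac{w+w'}2)+|w-w'|_{\mathcal X}^2/(240q)$. Therefore $\Phi=60q\,\Psi^*$ is a regularizer with $R^2=30q$.

**Proof of (b).** Let $\mu_i$ be $\nu_i$ conditioned on $E_i$. If $\pi_i=1$, use any other of these conditioned distributions instead. Each $\mu_i$ is $\gamma$-separable and is within total variation distance $\pi_i$ of $\nu_i$.

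Fix a round and the random string of a learner with $B\le L/400$ bits. Its states define a set $\mathcal F$ of at most $2^B$ sign classifiers, which does not depend on $i$. Under $\mu_i$, the current example is independent of the current state. The expected correlation of the predicted sign with the label is therefore at most
$$\max_{f\in\mathcal F}a_f(c_i)+2\pi_i\le\tfrac1{10}+\sum_{f\in\mathcal F}\big(a_f(c_i)-\tfrac1{10}\big)_++2\pi_i .$$
By Properties 2 and 3, the average of this over $i$ is at most $\frac1{10}+12e^{-L/400}+\frac1{20}\le\frac15$. So the average mistake probability is at least $0.4$. Averaging over rounds and random strings, some $i$ forces $0.4T$ expected mistakes. ∎

### A.3 Proof of Proposition 4

Let $\mu_0$ be uniform on pairs $(x,y)\in\{\pm1\}^{d+1}$. Let $\mu_j$ have density $1+yx_j/2$ with respect to $\mu_0$. Use the hinge loss, under which $e_j$ has expected loss $1/2$ on $\mu_j$. Fix the random string.

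Given the current state, let $\pi_s$ be the $\mu_0$-probability that the next state is $s$, and put $c_s=\mathbb E_0[yx\mid s]$. Jensen's inequality gives
$$e^{\|c_s\|_2^2}\le\mathbb E_0\big[e^{\langle c_s,yx\rangle}\mid s\big]\le e^{\|c_s\|_2^2/2}/\pi_s ,$$
so $\|c_s\|_2^2\le2\ln(1/\pi_s)$.

Under $\mu_j$, the next state is $s$ with probability $\pi_s(1+c_{s,j}/2)$. We have $\sum_s\pi_sc_s=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$. So the divergence of the $\mu_0$-transition from the $\mu_j$-transition is at most $\frac14\sum_s\pi_sc_{s,j}^2$. Summed over $j$, this is at most $B/2$. By the chain rule and Pinsker's inequality, the state sequences under $\mu_0$ and $\mu_j$ have total variation distance at most $\frac12\sqrt{BT/d}$, on average over $j$.

Let $f_s$ be the prediction rule of state $s$, clipped to $[-1,1]$. The state's expected loss under $\mu_j$ is at least $1-\frac12\mathbb E[f_s(x)x_j]$. By Bessel's inequality, the average of $\mathbb E[f_s(x)x_j]$ over $j$ is at most $d^{-1/2}$. Averaged over $j$, the learner's expected loss in each round is thus at least $1-\frac12d^{-1/2}-\frac12\sqrt{BT/d}$. Subtracting $1/2$ gives the claim. ∎

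### A.4 Proof of Corollary 5

If $\Gamma\le d^{1-\alpha}$, apply Theorem 1 with $\epsilon=\min(\Gamma,d^{-\alpha/3})$. For large $d$ it uses at most $d^{1-\alpha/3}$ bits, where we may assume $\alpha\le1$.

Conversely, assume statement 1 holds with exponent $\alpha$, and suppose $\Gamma>d^{1-\alpha/4}$ for arbitrarily large $d$. By the contraction principle, replacing the Gaussians in $\Gamma$ by signs loses at most a factor $\mathbb E\max_i|G_i|=O(\sqrt{\log d})$. Apply F5 to the seminorm $|\cdot|_{\mathcal W}$, modulo its kernel. For large $d$ it yields $D\ge d^{1-2\alpha/3}$ points with
$$\Big|\sum a_ix_i\Big|_{\mathcal W}\ge\gamma\sum|a_i|,\qquad\gamma=d^{-\alpha/3}.$$
By the minimax theorem, every labeling of these points is $\gamma$-separable.

Choose the labeling at random, and draw examples uniformly from these points. Among $2^B$ fixed classifiers, the best correlation with the labeling has expectation at most $\sqrt{2B/D}$. This tends to zero for $B=d^{1-\alpha}$. As in the proof of Theorem 3(b), for every $T$ some labeling forces $T/4$ expected mistakes. The regret is then at least $\gamma T/4>d^{-\alpha}T$, a contradiction. ∎

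## B Removing the Random String

The matrices can instead be drawn from fixed tables, with the learner storing their indices. We assume that $V=dT$ exceeds a large constant.

**The matrices $P_j$.** The event that $P$ distorts $u$ is a union of two halfspaces in the entries of $P^\top P$. These events form a class of VC dimension $O(d^2)$. By the VC uniform convergence theorem, there is a table of $O(d^2e^{2m/5})$ matrices in which every such event has frequency at most $3e^{-m/5}$. Lemma 3 needs nothing more. The current index takes $O(m+\log d)$ bits.

**The matrices $A_j$.** Draw $V^{C}$ Gaussian matrices conditioned on $\|A\|_F\le V$. With these matrices the counters never overflow, so (5) still holds. Every pair $(u,\theta)$ at which we invoke (3) lies in a ball of radius $V^{O(1)}$.

On this ball, for $F\in\{H,H_0\}$, the function $F(u+A^\top A\theta)-F(u+\theta)$ has magnitude and Lipschitz constant at most $\omega V^{O(1)}$. The conditioning changes its mean by at most $\omega e^{-\Omega(V^2)}$. Apply Hoeffding's inequality on a net of size $V^{O(d)}$. For large $C$, some table satisfies (3) throughout the ball with additive error $\omega/V$.

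This adds at most $2K\omega/V\le2\omega\sqrt{T/k}$ to the regret of an epoch. The indices take $O(K\log V)$ bits. Theorems 1 and 2 therefore hold without the random string, with different absolute constants.
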